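# What Safe Action Models Miss in PDDL Domains with Conditional Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe learning algorithms turn observed trajectories into an action model whose plans cannot fail. Such a model permits an action only where the trajectories determine its outcome. We ask which other plans and policies the same trajectories guarantee, and whether a better learned model could supply them. Without conditional effects, nothing is lost. With antecedents of even one literal, we prove that deciding whether a guaranteed plan exists is EXPSPACE-complete, and that a classical model that preserves such plans may need exponentially many fluents. Both results hold even when no conditional effect has ever been observed. For an agent that reacts to the states it sees, the problem is PSPACE-complete for every fixed antecedent size and NEXPTIME-complete in general. Guaranteed plans can need exponentially fewer trajectories than safe models, and policies can need exponentially fewer than plans. Finally, when the fluents are arranged in layers, we identify exactly how many layers still admit an efficient, lossless classical model.

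## Introduction

A domain-independent planner is only as reliable as the action model it is given. These models are hard to write, so they are often learned from trajectories. For settings where failure is unacceptable, Stern and Juba (2017) posed the problem of using trajectories to find a plan that is guaranteed to reach the goal. Their method, continued by the SAM family of algorithms, is to learn a *safe action model* and pass it to a classical planner. A safe model permits an action only when it is certainly applicable and its next state is known exactly.

Mordoch et al. (2024) extended this method to conditional effects whose antecedents have at most $n$ literals. For fixed $n$, their algorithm, Conditional-SAM, has optimal worst-case sample complexity.

A plan can be certain to succeed even though its intermediate states are unknown. Suppose a drug worked when taken in the morning with food, and failed when taken in the evening without food. Suppose also that the only remaining question is whether its antecedent is "morning" or "with food". For a patient who cannot eat in the morning, a morning dose without food followed by an evening dose with food must work. No safe model permits this plan, because the outcome of the first dose is unknown.

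This raises a question that, to our knowledge, has not been studied. *How much is lost by reducing safe planning to planning with a learned classical model, and can the loss be avoided?*

We compare three kinds of solution. *Predictable plans* are those that a safe model can offer. *Safe plans* succeed in every model consistent with the trajectories. *Safe policies* do the same, but may react to the states they observe. We prove that their existence problems are complete for the following classes.

| | $n=0$ | fixed $n\ge1$ | $n$ in the input |
|---|---|---|---|
| Predictable plan | PSPACE | PSPACE | PSPACE |
| Safe plan | PSPACE | **EXPSPACE** | **EXPSPACE** |
| Safe policy | PSPACE | **PSPACE** | **NEXPTIME** |

The EXPSPACE bound holds for trajectories from a STRIPS domain with no preconditions, so the mere possibility of conditional effects causes it. The construction also shows, without complexity assumptions, that no polynomial-size classical model is lossless. The NEXPTIME bound needs just one unresolved antecedent.

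We then show that the three notions can differ exponentially in the data they need. Last, we give a lossless polynomial-size model for domains where antecedents mention only fluents that change unconditionally, and prove that one more layer restores EXPSPACE-hardness.

## Preliminaries

Let $F$ be a set of Boolean fluents and $A$ a set of actions. A *conjunction* is a set of literals with no complementary pair. A *state* is a conjunction that mentions every fluent.

An *action model* $M$ gives each action $a$ a conjunction $\mathit{pre}_M(a)$. For each literal $l$ it also gives an antecedent $c_M(a,l)$, which is a conjunction, or $\bot$ if $a$ has no such effect. The action is applicable in $s$ if $\mathit{pre}_M(a)\subseteq s$. The literal $l$ *fires* in $s$ if $c_M(a,l)\neq\bot$ and $c_M(a,l)\subseteq s$. Complementary literals may not both fire in a state where $a$ is applicable.

The successor $a_M(s)$ makes the firing literals true and leaves the other fluents unchanged. Thus a fluent changes exactly when its currently false literal fires. A model is *STRIPS* if every antecedent is empty or $\bot$. We then write $e(a)$ for the set of effects of $a$.

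A problem consists of an initial state $I$ and a goal conjunction $G$. A plan is *valid* if its actions are applicable in turn from $I$ and its last state contains $G$. A *policy* maps each finite history of states and actions to an action or to "stop". It *succeeds* if it uses only applicable actions and stops in a state containing $G$.

### Problem Definition and Assumptions

The input consists of $F$, $A$, $I$, $G$, a bound $n\le|F|$, and trajectories $\mathcal T$, viewed as a set of triplets $\langle s,a,s'\rangle$. We adopt the assumptions of Mordoch et al. (2024):

1. States and actions are observed fully and without noise.
2. Each action has at most one antecedent per literal, as in the notation above.
3. Every antecedent has at most $n$ literals.

Such a model is *consistent* if $\mathit{pre}_M(a)\subseteq s$ and $a_M(s)=s'$ for every triplet. We assume that a consistent model exists. We discard unobserved actions, since they may be inapplicable wherever they are first tried.

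**Definition 1.** A plan is *safe* if it is valid in every consistent model. It is *predictable* if it also visits the same states in all of them. A policy is *safe* if it succeeds in every consistent model.

Any consistent model could be the real one. So a learner that guarantees a safe action model, such as Conditional-SAM, yields only predictable plans.

## Approach

We first describe the consistent models as a product of independent choices. Let $\mathit{pre}_{\mathcal T}(a)$ be the intersection of the states in which $a$ was observed.

**Definition 2.** A *rule* for $(a,f)$ is a pair of antecedents for $f$ and $\neg f$ such that:

1. they never both fire in a state containing $\mathit{pre}_{\mathcal T}(a)$;
2. they give the observed next value of $f$ in every triplet of $a$.

Let $R(a,f)$ be the set of these rules. Let $V$ be the set of models with preconditions $\mathit{pre}_{\mathcal T}$ and one rule from each $R(a,f)$.

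There are at most $B=1+(2|F|+1)^n$ antecedents. Hence $|R(a,f)|\le B^2$, and $|V|\le B^{2|A||F|}$ is singly exponential in the input size.

**Lemma 1.** Definition 1 is unchanged if only the models in $V$ are considered. If $n=0$, all models in $V$ have the same transitions, so the three kinds of solution exist for the same problems.

*Proof.* The models in $V$ are consistent. A consistent model $M$ has $\mathit{pre}_M(a)\subseteq\mathit{pre}_{\mathcal T}(a)$. Strengthening its preconditions to $\mathit{pre}_{\mathcal T}$ gives a model in $V$, and every execution in that model is an execution in $M$.

Let $n=0$, $\mathit{pre}_{\mathcal T}(a)\subseteq s$ and $l\notin s$. Then $l\notin\mathit{pre}_{\mathcal T}(a)$, so $a$ was observed in a state lacking $l$. That triplet shows whether $l$ is an effect. ∎

The case $n=0$ is known (Stern and Juba 2017; Aineto and Scala 2024).

### Finding a Safe Policy

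Let $K\subseteq V$ be a product of nonempty sets of rules. A step $(t,a)$ is *allowed* if $\mathit{pre}_{\mathcal T}(a)\subseteq t$. Its *outcomes* are the states $a_M(t)$ for $M\in K$. Observing the outcome $t'$ leaves
$$K[t,a,t']=\{M\in K: a_M(t)=t'\}.$$
This is again a product, since the observation constrains each fluent's rule separately.

```
Algorithm 1: Win(s, K)
for each state t reachable from s by allowed steps with one outcome:
    if G ⊆ t: return true
    for each allowed step (t, a) with at least two outcomes:
        if Win(t', K[t,a,t']) holds for every outcome t': return true
return false
```

**Theorem 1.** $\mathrm{Win}(s,K)$ returns true exactly when some policy succeeds from $s$ in every model of $K$.

*Proof.* We use induction on $|K|$, noting that recursive calls receive proper subsets of $K$. If the call returns true, follow the path to $t$. Then either stop, or apply $a$ and continue with the policy for the observed outcome.

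Conversely, a successful policy has the same history in all models of $K$ until it stops or first takes a step $(t,a)$ with several outcomes. If it stops, the algorithm finds a goal state. Otherwise, its continuation after each outcome $t'$ succeeds throughout $K[t,a,t']$, so all the recursive calls return true. ∎

## Theoretical Analysis

**Theorem 2.** The existence of a predictable plan is decidable in PSPACE, of a safe plan in EXPSPACE, and of a safe policy in NEXPTIME. For fixed $n$, the existence of a safe policy is decidable in PSPACE.

*Proof.* A predictable plan can be guessed step by step. To check that a step has one outcome, enumerate the rules in polynomial space. A safe plan can be guessed step by step while storing one state for each model in $V$. Savitch's theorem gives both space bounds.

For policies, run $\mathrm{Win}(I,V)$. Each recursive call removes a rule, so the depth is at most $|A||F|B^2$. A call stores its sets of rules and solves reachability questions in space polynomial in $B$ and the input size. For fixed $n$, the total space is polynomial.

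For general $n$, consider the tree of calls that witnesses a positive answer. The children of a node partition its set $K$ into at least two nonempty parts. The tree therefore has fewer than $2|V|$ nodes. Each node contributes at most $2^{|F|}$ actions. So if a safe policy exists, one of exponential size exists. Guess it and run it in every model of $V$. ∎

### Constructing Hard Trajectories

A reduction cannot choose the set of possible models directly. It can only supply triplets, and must then account for every model that fits them. We use two tools.

A *controller* is a nondeterministic Turing machine with a fixed finite control and a polynomially bounded tape. We encode it in STRIPS as in Bylander (1994). There are fluents for "cell $i$ holds $\sigma$" and "the machine is in state $q$ at cell $i$", and one action per transition and cell. The encoding is linear in the tape length. Accepting transitions add a fluent $\mathit{acc}$ and halt. A transition may *test* a literal by including it in its precondition.

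A transition may also *call* an external action $\gamma$, which may depend on the head position. To implement calls, all transitions require a fluent $\mathit{ready}$, which is initially true. A call deletes $\mathit{ready}$ and adds an initially false fluent $r_\gamma$. The action $\gamma$ requires $r_\gamma$, deletes it, and adds $\mathit{ready}$. The applicable action sequences are then the runs of the controller, with each call followed at once by the called action.

The second tool leaves one unobserved effect open. Fix $n\ge1$ and a set $Q$ of $n-1$ padding fluents. Let $a$ be a STRIPS action with $Q\subseteq e(a)$, whose precondition $\mathit{pre}(a)$ does not mention $Q$. Give it a set $U$ of *source* fluents and, if $U\ne\emptyset$, a *target* fluent $w\notin U$. The sources and the target must not occur in $\mathit{pre}(a)$ or $e(a)$. Put
$$X_u=Q\cup\{u,\neg w\}\qquad(u\in U).$$

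Consider every conjunction $c$ of at most $n+1$ literals that is compatible with $\mathit{pre}(a)$ and is not one of the $X_u$. Extend $c\cup\mathit{pre}(a)$ to a state by making $w$ true if it is unassigned, and making all other unassigned fluents false. Record the STRIPS triplet of $a$ in this state.

No recorded state contains any $X_u$, since all $n+1$ of its literals would have to come from $c$. For fixed $n$, the number of triplets is polynomial.

**Lemma 2.** These triplets have the following properties.

1. $\mathit{pre}_{\mathcal T}(a)=\mathit{pre}(a)$.
2. For each $u\in U$, adding the effect $w$ with antecedent $Q\cup\{u\}$ is consistent with them.
3. If $U=\emptyset$, every $M\in V$ agrees with the STRIPS action.
4. If $U\neq\emptyset$, then for each $M\in V$ there is a source $u$ such that $M$ deviates from the STRIPS action in at most two ways: sources may become false, and $w$ may become true when $u$ is true.

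*Proof.* Every literal compatible with $\mathit{pre}(a)$ occurs in a recorded state, which gives (1). A recorded state containing $Q\cup\{u\}$ already contains $w$, which gives (2).

Suppose $a_M(s)$ differs from the STRIPS successor on some fluent, where $\mathit{pre}(a)\subseteq s$. Let $l$ be the literal of that fluent that is false in $s$.

First suppose $l\in e(a)$, so that $l$ fails to fire in $M$. Some recorded state lacks $l$, and hence $c_M(a,l)\ne\bot$. The antecedent therefore contains a literal $l'$ that is false in $s$. The conjunction $\{\neg l,\neg l'\}$ is not an $X_u$, because no $X_u$ contains the negation of an effect. So it lies in a recorded state, where $M$ fails to produce $l$. This contradicts consistency.

Thus $l\notin e(a)$, and $l$ fires with an antecedent $c\subseteq s$. No recorded state can contain $c\cup\{\neg l\}$, so this set equals some $X_u$. This proves (3). The literal $l$ cannot negate a padding fluent: $c$ has at most $n$ literals, so it lies in a recorded state, whose successor contains $Q$. Hence $l=\neg u$ or $l=w$. In the latter case $c_M(a,w)=Q\cup\{u\}$, which fixes $u$ independently of $s$. ∎

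Parts (1) and (3) also hold for $n=0$, with $Q=U=\emptyset$. So for every fixed $n$, polynomially many triplets determine the transitions of any padded STRIPS problem. STRIPS planning is PSPACE-complete (Bylander 1994), which proves all the PSPACE lower bounds in the table.

### Safe Plans

**Theorem 3.** For every fixed $n\ge1$, deciding whether a safe plan exists is EXPSPACE-complete. This holds even if the trajectories come from a STRIPS model with no preconditions.

The unobserved antecedents will encode an address $z$, and the model with address $z$ will check cell $z$ of an exponentially long tape. The checker consists of effects that may be absent. We make it monotone, so that absent effects never cause a false alarm.

*Proof.* Take a language in EXPSPACE. It is decided by a deterministic one-tape machine over $\{0,1\}$ that uses at most $2^k$ cells, where $k$ is polynomial in the input length.

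**The domain.** We use a controller and eight more fluents, called *registers*:
$$y_0,\ y_1,\ u_0,\ u_1,\ o,\ h,\ \mathit{tmp},\ \mathit{alarm}.$$
Initially $Q$ is true and $y_0$ is the only true register. Every action adds $Q$. The goal is $\{\mathit{acc},\neg\mathit{alarm}\}$. The controller tests no registers, and its transitions have no sources. The external actions are:

- $\mathrm{set}(v)$ and $\mathrm{clear}(v)$ for each register $v$, with effects $v$ and $\neg v$ and no sources;
- $\mathrm{copy}(v,v')$ for distinct registers, with source $v$ and target $v'$;
- $\mathrm{sel}_i$ for $1\le i\le k$, with sources $u_0,u_1$ and target $o$.

The STRIPS versions of copy and sel change no register. Record the triplets of Lemma 2 for every action. The same triplets are generated if all preconditions are dropped from the STRIPS model.

**The models that matter.** By Lemma 2(2), for every $z\in\{0,1\}^k$ there is a model $M_z\in V$ in which
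$$\mathrm{copy}(v,v'):\ v':=v'\vee v,\qquad \mathrm{sel}_i:\ o:=o\vee u_{z_i}.$$

Given any $M\in V$, let $u_{z_i}$ be the source that Lemma 2(4) assigns to $\mathrm{sel}_i$. Along any action sequence, $M$ and $M_z$ agree outside the registers. Moreover, every register that is true in $M$ is true in $M_z$. This follows by induction. Set and clear act identically in the two models. Copy and sel clear nothing in $M_z$, and they can set a target in $M$ only when the corresponding source is true.

Hence a plan is safe exactly when it is an accepting run of the controller that leaves $\mathit{alarm}$ false in every $M_z$.

**A checked memory.** The controller keeps an address $p\in\{0,1\}^k$ in its first $k$ cells. It uses the following routines, whose results are stated for $M_z$.

| Routine | Calls | Result |
|---|---|---|
| $\mathrm{Pass}(v,i,b)$ | clear $u_0,u_1,o$; $\mathrm{copy}(v,u_b)$; $\mathrm{sel}_i$ | $o:=v\wedge[z_i=b]$ |
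| $\mathrm{Only}(v,p)$ | for each $i$: { $\mathrm{Pass}(v,i,p_i)$; clear $v$; $\mathrm{copy}(o,v)$ } | $v:=v\wedge[z=p]$ |
| $\mathrm{Except}(v,p)$ | clear $\mathit{tmp}$; for each $i$: { $\mathrm{Pass}(v,i,1-p_i)$; $\mathrm{copy}(o,\mathit{tmp})$ }; clear $v$; $\mathrm{copy}(\mathit{tmp},v)$ | $v:=v\wedge[z\ne p]$ |
| $\mathrm{Write}(p,b)$ | $\mathrm{Except}(y_{1-b},p)$; set $h$; $\mathrm{Only}(h,p)$; $\mathrm{copy}(h,y_b)$ | if $z=p$, sets $y_b$ and clears $y_{1-b}$; otherwise changes neither |
| $\mathrm{Check}(p,b)$ | clear $h$; $\mathrm{copy}(y_{1-b},h)$; $\mathrm{Only}(h,p)$; $\mathrm{copy}(h,\mathit{alarm})$ | sets $\mathit{alarm}$ exactly when $z=p$ and $y_{1-b}$ is true |

View the Write calls as updates to an array of $2^k$ bits, initially zero. Between Write and Check calls, $y_b$ is true in $M_z$ exactly when bit $z$ equals $b$. A correct $\mathrm{Check}(p,b)$ therefore raises no alarm in any $M_z$. An incorrect one raises the alarm in $M_p$, and the alarm is never cleared.

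**The simulation.** The controller first writes the encoded input. It stores the simulated machine's state and head position $p$. At each step it guesses the scanned bit $b$, calls $\mathrm{Check}(p,b)$, writes the new bit, and updates the state and $p$. It rejects if $p$ leaves the tape, and accepts if the machine accepts. A safe plan is exactly an accepting run in which all guesses are correct. Membership follows from Theorem 2. ∎

A learner might try to recover the missing plans by adding fluents and actions. Define a *classical representation* to be any deterministic planning problem over Boolean fluents, with some actions labelled by actions of $A$, such that the label sequence of each of its plans is a safe plan. Its preconditions, effects and goal may be arbitrary formulas, and it may depend on $\mathcal T$, $I$ and $G$.

**Theorem 4.** Fix $n\ge1$. For every $k$ there are two instances with $|F|+|A|=O(k)$ and polynomially many triplets, both generated by STRIPS models, with the following properties.

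1. The first has a safe plan, but none shorter than $2^{2^k}$. Every solvable classical representation has at least $2^k$ fluents.
2. In the second, for every $1\le m\le2^k$, a classical representation that includes all safe plans of length at most $Ckm$ has at least $m$ fluents. Here $C$ is an absolute constant.

The second part shows that the obstacle is not confined to very long plans. The number of fluents must grow linearly with the length of the plans to be preserved.

*Proof.* For (1), apply the construction of Theorem 3 to a machine that counts to $2^{2^k}$ in $2^{k+O(1)}$ cells and then accepts. The controller needs $O(k)$ cells. A solvable problem with $N$ fluents has a plan shorter than $2^N$, so $N\ge2^k$.

For (2), let the controller write freely chosen bits at addresses $0,1,\dots$ until it chooses to stop. It then checks freely chosen bits at addresses $0,1,\dots$ until it chooses to accept. For $x\in\{0,1\}^m$, let $\alpha_x$ be the action sequence that writes $x$, and $\beta_x$ the one that checks $x$ and accepts. Both have length $O(km)$, and $\alpha_x\beta_y$ is safe exactly when $x=y$.

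For each $x$, take a plan of the representation labelled $\alpha_x\beta_x$ and consider its state after $\alpha_x$. If these states coincided for some $x\ne y$, splicing the two plans would give one labelled $\alpha_x\beta_y$. So the representation has at least $2^m$ states. ∎

### Safe Policies

For fixed $n$, a policy can learn something new only polynomially many times, which is why Algorithm 1 runs in polynomial space. A single long antecedent removes this limit.

**Theorem 5.** When $n$ is part of the input, deciding whether a safe policy exists is NEXPTIME-complete. This holds even if $n=|F|$, the problem is solvable in each consistent model, and the models in $V$ differ on reachable states in just one effect of one action.

The unknown antecedent will be a hidden literal of an exponentially large formula. Probing a literal is harmless in a first phase. In a second phase, a probe is safe only if the same literal was probed before.

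*Proof.* We reduce from Succinct 3SAT, which is NEXPTIME-complete (Papadimitriou and Yannakakis 1986). Its input is a circuit that maps each index $j$ to the $j$th clause of a 3-CNF formula, and it asks whether that formula is satisfiable. Encode "variable $v$ has value $b$" as an address $(v,b)\in\{0,1\}^k$, where $k\ge3$.

**The controller.** It keeps an address in its first $k$ cells. Let $x_{i,b}$ be the fluent "cell $i$ holds $b$", and let $X$ be the set of these $2k$ fluents. There is one external action, *probe*, which also requires $\neg\mathit{hit}$. The fluent $\mathit{hit}$ is initially false, and the controller tests it after every probe. The goal is $\{\mathit{acc}\}$.

- In phase 1, for each variable $v$, the controller chooses $b$ and probes $(v,b)$. On a hit, it accepts.
- In phase 2, for each clause, it chooses one of the clause's literals and probes it. On a hit, it rejects. After the last clause, it accepts.

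**The intended models.** Add two initially false fluents $\tau_1,\tau_2$, and call a state *normal* if both are false. For $z\in\{0,1\}^k$, the model $M_z$ has the preconditions above and the following antecedents for each action $a$:

- $\{\neg l\}$ for each STRIPS effect $l\in e(a)$;
- $\{\tau_2\}$ for $\tau_1$, $\{\tau_1\}$ for $\tau_2$, and $\bot$ for their negations;
- $\{x_{1,z_1},\dots,x_{k,z_k}\}$ for $\mathit{hit}$, when $a$ is probe;
- $\{\tau_1,\neg l\}$ for every other literal $l$.

Complementary literals never fire together where the action is applicable. On normal states $M_z$ runs the controller, and a probe hits exactly at address $z$. Define $M_\infty$ in the same way, but with antecedent $X$ for the probe's effect $\mathit{hit}$. It never hits at an address.

**The triplets.** For each action choose a normal state $s_a\supseteq\mathit{pre}(a)$. For probe, choose it with all of $X$ false. Record $a$ in every state that contains $\mathit{pre}(a)$ and differs from $s_a$ on at most two fluents.

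Also record probe in two states that contain $\mathit{pre}(\mathrm{probe})\cup X\cup\{\neg\tau_1,\neg\tau_2\}$ and differ on every other fluent. Finally, for each $i$, record probe in the first of these two states with $x_{i,0}$ and $x_{i,1}$ made false.

Since $k\ge3$, all the $M_z$ and $M_\infty$ generate the same triplets. Also $\mathit{pre}_{\mathcal T}=\mathit{pre}$, so all these models belong to $V$.

**No other behavior is possible.** Let $M\in V$, let $s\supseteq\mathit{pre}(a)$ be normal, and let $l\notin s$, with $(a,l)\ne(\mathrm{probe},\mathit{hit})$.

If $l\in e(a)$ fails to fire in $s$, then at most two literals of $s$, including $\neg l$, force this failure. Some recorded state contains them, contradicting consistency.

If $l\notin e(a)$, let $\tau=\tau_2$ when $l=\tau_1$, and $\tau=\tau_1$ otherwise. Some normal recorded state within distance one of $s_a$ lacks $l$. The action does not produce $l$ there. It does produce $l$ in the recorded state obtained by making $\tau$ true. Hence $\tau\in c_M(a,l)$, and $l$ does not fire in $s$.

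It remains to consider $c=c_M(\mathrm{probe},\mathit{hit})$. The two states containing $X$ give
$$c\subseteq\mathit{pre}(\mathrm{probe})\cup X\cup\{\neg\tau_1,\neg\tau_2\}.$$
The last $k$ states force $c$ to meet every pair $\{x_{i,0},x_{i,1}\}$. So on reachable states, $M$ acts as some $M_z$ or as $M_\infty$.

**Correctness.** Given a satisfying assignment, probe its literals in phase 1, and probe a satisfied literal of each clause in phase 2. A hit in phase 1 reaches the goal. Phase 2 only repeats probes that have missed, so it cannot hit. This policy is safe.

Conversely, run a safe policy in $M_\infty$. It completes both phases, and its choices in phase 1 define an assignment. Suppose phase 2 probes an address $z$ that phase 1 did not. In $M_z$, the history is the same up to the first probe of $z$, after which the controller rejects. This contradicts safety. So the assignment satisfies every clause.

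Each model is solvable on its own: choose $z$ in phase 1 for $M_z$, and make any choices for $M_\infty$. Membership follows from Theorem 2. ∎

### The Number of Trajectories

The hard problems in the sample lower bound of Mordoch et al. (2024) are unsolvable in some consistent model. Safe plans and policies therefore do not improve the worst case. On particular distributions, however, each can save exponentially many trajectories.

**Theorem 6.** For all $n\ge1$ and $q\ge2$, there are a STRIPS domain with $nq+3$ fluents and three actions, goals $G_1$ and $G_2$, and a distribution over trajectories, such that the following hold under antecedent bound $n$.

1. Given $m\ge2q\ln(4nq/\delta)$ independent trajectories, with probability at least $1-\delta$, every initial state in the support has a safe plan for $G_1$ and a safe policy for $G_2$.
2. Given any $m$ trajectories from the distribution, a new initial state has a predictable plan for $G_1$ or a safe plan for $G_2$ with probability at most $m/(2q^n)$.

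For fixed $n$, the gap is $O(|F|\log|F|)$ against $\Omega(|F|^n)$. For $q=2$, it is $O(\log|F|)$ against $2^{\Omega(|F|)}$.

*Proof.* The fluents are $d,g,h$ and $n$ blocks of $q$ flags. Action $a$ requires $\neg d$ and adds $d$. Actions $b_0$ and $b_1$ require $\{d,\neg h\}$ and $\{d,h\}$ respectively, and both add $g$. Let $G_1=\{d\}$ and $G_2=\{g\}$.

Initially $d$ and $g$ are false, $h$ is uniform, and each block has one uniformly chosen true flag. These choices are independent. The trajectory applies $a$ and then the applicable $b_j$.

There are $4nq$ pairs of a flag literal and a value of $h$, and each has probability at least $1/(2q)$. All are observed except with probability at most $4nq\,e^{-m/(2q)}\le\delta$. In that case
$$\mathit{pre}_{\mathcal T}(a)=\{\neg d,\neg g\},\quad \mathit{pre}_{\mathcal T}(b_0)=\{d,\neg h,\neg g\},\quad \mathit{pre}_{\mathcal T}(b_1)=\{d,h,\neg g\}.$$

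Every observed use of $a$ produces $d$, so any consistent antecedent for $d$ lies in $\mathit{pre}_{\mathcal T}(a)$. The same holds for $b_j$ and $g$. Thus $\langle a\rangle$ is a safe plan for $G_1$. A safe policy for $G_2$ applies $a$, stops if $g$ holds, and otherwise applies the $b_j$ that matches the observed value of $h$.

For (2), let $I$ be an initial state absent from the sample. Let $c$ be its $n$ true flags, and let $l$ be the literal of $h$ that is false in $I$. Add to $a$ the effect $l$ with antecedent $c$. Every sampled initial state containing $c$ already contains $l$, so the new model is consistent.

Every valid plan from $I$ begins with $a$, after which the new model and the real model disagree on $h$. So no plan is predictable. At that point $g$ is false and no action is applicable in both models, so no plan for $G_2$ is safe. There are $2q^n$ equally likely initial states, and at most $m$ were sampled. ∎

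## Learning Lossless Models of Layered Domains

Suppose a modeler divides the fluents into layers $F_0,F_1,\dots$ and declares that the antecedents for each layer mention only lower layers. Effects on $F_0$ are then unconditional. Preconditions and goals remain unrestricted. For example, Briefcase has two layers: its conditional effects depend on which objects are in the case, and those facts change unconditionally.

In this section, models and rules must respect the layers. Lemma 1 and Theorem 2 hold with the same proofs. One layer is the STRIPS case.

**Theorem 7.** For two layers and fixed $n$, one can compute in polynomial time a classical domain, with action set $A$ and formulas as preconditions, whose plans are exactly the safe plans. It has $O(|A|^2|F|B^4)$ fluents. Only its initial state and goal depend on the problem.

*Proof.* By the argument for $n=0$ in Lemma 1, all models agree on $F_0$. We keep these fluents and their effects. They determine which rules fire at each step.

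Fix a literal $l$ of a fluent $f\in F_1$, and regard rules of different actions as distinct. A *threat* is a rule for $f$ or the symbol $\mathit{init}$. A rule *strikes* when its action is applied and the rule fires $\neg l$. The threat $\mathit{init}$ strikes at time zero if $\neg l\in I$. A rule $\rho$ for $f$ is *compatible* with a threat $\theta$ unless they are different rules of the same action.

For each compatible pair, introduce a fluent $\mathit{open}(l,\theta,\rho)$. It is made true when $\theta$ strikes, and false when the action of $\rho$ is applied and $\rho$ fires $l$. Initially it is true only if $\theta=\mathit{init}$ and $\neg l\in I$. The updates are conditional effects with antecedents over $F_0$. They never conflict, because they belong to different actions or to the same rule.

We claim that, after a sequence applicable in all models, $l$ is false in some model exactly when the following formula holds:
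$$\Phi_l=\bigvee_\theta\ \bigwedge_{a\in A}\ \bigvee_{\substack{\rho\in R(a,f)\\ \rho\text{ compatible with }\theta}}\mathit{open}(l,\theta,\rho).$$

Suppose $l$ is false in $M$. Let $\theta$ be the last threat to strike among $\mathit{init}$ and the rules of $M$. No rule of $M$ fires $l$ afterwards, so the rules of $M$ witness $\Phi_l$.

Conversely, suppose $\theta$ and one rule per action witness $\Phi_l$. Since $V$ is a product, some $M\in V$ uses these rules. If $\theta$ is a rule, compatibility forces it to be among them. In $M$, the literal $l$ is false after the last strike of $\theta$ and never fires later. This proves the claim.

Replace each literal $l$ over $F_1$ in $\mathit{pre}_{\mathcal T}(a)$ and in $G$ by $\neg\Phi_l$. By induction on its length, a sequence is applicable in the new domain exactly when it is applicable in all of $V$. By the claim, it reaches the new goal exactly when it is safe. ∎

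**Theorem 8.** For three layers and $n=1$, deciding whether a safe plan exists is EXPSPACE-complete.

*Proof.* Let $F_0$ hold the fluents of a controller, including address fluents $x_{i,b}$ as in Theorem 5. Let $F_1=\{\mathit{miss}\}$ and $F_2=\{y_0,y_1,y_0',y_1'\}$. For $z\in\{0,1\}^k$, the model $M_z$ has these external actions:

- reset, which makes $\mathit{miss}$ false;
- $\mathrm{test}_i$, with effect $\mathit{miss}$ and antecedent $\{x_{i,1-z_i}\}$;
- $\mathrm{put}_l$ for each literal $l$ over $F_2$, with effect $l$ and antecedent $\{\neg\mathit{miss}\}$.

Record each action in states that cover all conjunctions of at most three literals compatible with its precondition. For $\mathrm{test}_i$, use only states where $x_{i,0}$ and $x_{i,1}$ are equal, and cover the conjunctions compatible with this restriction. All the $M_z$ generate the same triplets, and $\mathit{pre}_{\mathcal T}=\mathit{pre}$.

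Suppose $M\in V$ and $M_z$ disagree on whether a false literal $l$ fires. At most three literals force the disagreement: $\neg l$ and one for each antecedent. They lie in no recorded state. So the action is some $\mathrm{test}_i$, and the literals give $x_{i,0}$ and $x_{i,1}$ different values.

The literal $l$ is not over $F_0$, since $\neg l$ alone would then force the disagreement. Hence the two antecedents mention the two address fluents. This means that $l=\mathit{miss}$ and that the antecedent in $M$ is a literal of $x_{i,z_i}$. It is positive, since $\mathit{miss}$ is not produced when both address fluents are false. Thus every model in $V$ acts as some $M_{z'}$.

At address $p$, the calls reset, $\mathrm{test}_1,\dots,\mathrm{test}_k$ leave $\mathit{miss}$ false exactly when $z=p$. Each fluent of $F_2$ is therefore an array indexed by $z$, and put updates its entry at $p$. A transition that tests $\neg y$ is applicable in all models exactly when the array $y$ is zero.

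We simulate the machine of Theorem 3, with $y_b$ marking the cells that hold $b$. Initially only $y_0$ is true in $F_2$, and the controller writes the input using put. It stores the machine's state and head position.

To simulate a step, the controller visits every address, guesses the bit $b$ there, and clears that entry of $y_b$. It sets the same entry of $y'_{b'}$, where $b'=b$ except at the head, where $b'$ is the bit that the machine writes. It then tests $\neg y_0$ and $\neg y_1$. These tests pass in all models exactly when every guess was correct. The primed and unprimed arrays then exchange roles.

The controller accepts after a completed step in which the machine accepts. So a safe plan for $\{\mathit{acc}\}$ exists exactly when the machine accepts. ∎

## Related Work

Stern and Juba (2017) introduced safe planning from trajectories, and Juba, Le, and Stern (2021) extended it to lifted models. Aineto and Scala (2024) used version spaces (Mitchell 1982) to show that, without conditional effects, the learned sound model has exactly the transitions common to all consistent models. The closest work is Mordoch et al. (2024), whose setting we use. They bound the cost of learning a safe model, but do not consider solutions outside it. Jewett, Solow, and Saisubramanian (2026) report that Conditional-SAM is overly restrictive on small samples. They instead learn by online exploration, during which actions may fail.

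Nguyen, Kambhampati, and Do (2011) compile models annotated with possible preconditions and effects into conformant probabilistic planning. General conformant planning is EXPSPACE-complete (Haslum and Jonsson 1999; Rintanen 2004), and we take from Rintanen the idea of letting each possible world watch one tape cell. Those reductions specify the uncertainty and the checking effects directly. Here the initial state is known, and the possible worlds are all the models that fit a sample. In Theorem 3, the sample does not even establish that a checking effect exists.

Recursion on a shrinking set of candidate environments also appears in work on multi-environment MDPs (van der Vegt, Jansen, and Junges 2023), where the environments are listed explicitly. Our candidate sets are exponentially large, and the polynomial depth in Theorem 2 comes from their product structure.

Theorem 5 combines a key-and-door reduction of the kind used for games (Forišek 2010) with the near-miss examples used to teach conjunctions (Goldman and Kearns 1995). Theorem 4(2) uses the standard fooling-set argument. Theorem 7 draws on the threat analysis of Chapman (1987) and the tagged translations of Palacios and Geffner (2009).

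## Conclusions and Future Work

Learning a safe classical model loses no solutions for STRIPS, and a polynomial-size model still preserves all safe plans for two layers and bounded antecedents. With general conditional effects, no small classical model preserves them, and deciding whether one exists is EXPSPACE-complete. An agent that observes its own execution can solve every problem that has a safe plan, and sometimes many more. For bounded antecedents, its planning problem is in PSPACE, like classical planning.

Our results are theoretical and concern grounded models. It remains to measure how many more benchmark problems safe plans and policies solve, and to extend the two-layer construction to lifted actions with universal effects.
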